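\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\title{On uniform distribution-free optimality of spectral R\'enyi divergence for ARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
This paper asks how much of the Gaussian theory of spectral R\'enyi divergence survives when the distribution of the innovations is unknown. We consider causal and invertible ARMA models whose innovations are exchangeable and have no ties. No density and no moment is assumed. We first prove a deterministic uncertainty principle for the ranks of the residuals of an arbitrary real sequence. Its sharp constant is given by the scale-minimized spectral R\'enyi divergence. We then construct an estimator of the spectral shape that obeys the Gaussian large deviation bound. The $o(1)$ remainder in the exponent is uniform over all such innovations and over filters of bounded order with roots bounded away from the unit circle. The bound persists under boundedly many sinusoids, a polynomial trend of bounded degree, and a prescribed $o(n)$ number of outliers, all of arbitrary size. Consequently, the scale-minimized spectral R\'enyi divergence is the exact worst-case divergence rate between two such models, and it determines their minimax error exponent. The remainder is obtained by compactness and has no explicit rate.\\

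\section{Introduction}

Many questions in geophysics, engineering, and speech analysis reduce to deciding which spectral shape generated an observed series. The records in these fields are seldom Gaussian. They have heavy tails, and they carry trends, periodic interference, and gross errors. It is therefore important to know how reliably a spectral shape can be identified without a model for the noise.

For Gaussian series, the answer is classical. Large deviations are governed by the Itakura--Saito divergence \citep{DV85,BGR97}. The R\'enyi divergence between two series grows at a rate given by the spectral R\'enyi divergence \citep{Vajda89}, which motivates its use in discrimination \citep{KST98}. \citet{TY23} found variational representations of this divergence and showed that its minimization is stable under outliers in the frequency domain. \citet{GG26} derived a locally minimax robust Whittle score for Gaussian series. The probabilistic meaning of the divergences in these works rests on Gaussianity, and the procedures are built on the periodogram.

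Rank methods remove the Gaussian assumption \citep{HIP85,HJ99}. Extending the theorem of \citet{CS58}, \citet{Hallin94} showed that normal-score serial rank procedures are at least as efficient as correlogram methods. That comparison concerns local alternatives and a fixed regular innovation density. For the mean of a distribution, Gaussian deviation bounds can be nearly attained uniformly under a variance bound \citep{Catoni12}, whereas no uniform inference is possible without a restriction of this kind \citep{BS56}.

The aim of this paper is to show that the spectral shape of a causal and invertible ARMA model needs no such restriction. Specifically, we prove that
(i) the ranks of the residuals of every real sequence satisfy an uncertainty principle with a sharp spectral constant;
(ii) a single estimator obeys the Gaussian large deviation bound, uniformly over exchangeable innovations without ties and over the contamination described in Section~\ref{sec:estimation}; and
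(iii) in every finite decision problem, all error exponents attainable for clean Gaussian series of unknown scale are attainable uniformly over this class.
Throughout, uniformity in the filter refers to bounded orders and roots bounded away from the unit circle.

The first result involves no probability model. It says that a sequence and a filtered version of it cannot both look randomly ordered, and it measures the obstruction exactly. The second result takes the supremum over innovations at each sample size, before any limit. It covers singular laws, laws without a logarithmic moment, laws that change with $n$, and any $n$ distinct numbers placed in random order. The third result shows that the Gaussian spectral divergences give the exact minimax exponents in this class. To our knowledge, uniform results of this kind have not been published even for first-order autoregressions.

Several ingredients come from earlier work. Our statistic is a rank version of the universal tests of \citet{Hoeffding65} and \citet{RA06}. The Gaussian constant comes from the inequality of \citet{BL76} in the geometric form of \citet{Ball89}. The use of entropy inequalities to identify a filter goes back to \citet{Donoho81}. Those inequalities require densities, and the main difficulty here is that none is given. We overcome it by an inverse theorem: if two different residual sequences both have bounded rank dependence, then their limiting marginals are countable mixtures of rescaled absolutely continuous laws. This is in the spirit of the entropy results of \citet{Tao10}, \citet{Hochman14}, and \citet{Wang26}, which concern sums of independent variables. Its last step is a one-sided variant of a density theorem of \citet{Mattila79}.

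The paper is organized as follows. Section~\ref{sec:ranks} states the uncertainty principle (Theorem~\ref{thm:uncertainty}). Section~\ref{sec:estimation} gives the estimator and its optimality (Theorems~\ref{thm:deviation}--\ref{thm:renyi}). Section~\ref{sec:discussions} discusses limitations. The proof of Theorem~\ref{thm:uncertainty} occupies the appendices.

\section{Spectral R\'enyi divergence and ranks}\label{sec:ranks}

Let $\mathcal S$ be the set of positive, continuous, even functions on $[-\pi,\pi]$, and write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\intd\omega$. For $\alpha\in(0,1)$, the spectral R\'enyi and Itakura--Saito divergences are
\begin{align*}
D_\alpha[S:\tilde S]&=\frac{1}{1-\alpha}\bigl\langle\log\{\alpha\tilde S+(1-\alpha)S\}-\alpha\log\tilde S-(1-\alpha)\log S\bigr\rangle,\\
D_{\mathrm{IS}}[S':S]&=\bigl\langle S'/S-1-\log(S'/S)\bigr\rangle .
\end{align*}
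Innovations without moments have no variance to estimate, so we minimize over the scale:
\begin{align*}
D^\flat_\alpha[S:\tilde S]&:=\min_{c>0}D_\alpha[S:c\tilde S],\\
J[S':S]&:=\tfrac12\min_{c>0}D_{\mathrm{IS}}[S':cS]=\tfrac12\log\langle S'/S\rangle-\tfrac12\langle\log(S'/S)\rangle .
\end{align*}
Proposition 1 of \citet{TY23} states that $(1-\alpha)D_\alpha[S:\tilde S]$ is the minimum over $S'$ of $\alpha D_{\mathrm{IS}}[S':S]+(1-\alpha)D_{\mathrm{IS}}[S':\tilde S]$, attained at the weighted harmonic mean. Hence
\begin{equation}\label{eq:variational}
\min_{S'\in\mathcal S}\bigl\{\alpha J[S':S]+(1-\alpha)J[S':\tilde S]\bigr\}=\frac{1-\alpha}{2}D^\flat_\alpha[S:\tilde S].
\end{equation}

The function $J$ is convex in $\log S'$, and it is $1$-Lipschitz in each of $\log S'$ and $\log S$ for the supremum norm. We use convexity through the following alternative \citep{FGH57}: if finitely many convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative everywhere.

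\subsection{Residuals and their rank dependence}

Fix integer sequences $k_n=o(n)$, $\ell=\ell_n\to\infty$, and $q=q_n\to\infty$, where $q$ is a power of two and $q^\ell\le\sqrt n$. All remainders below may depend on these sequences.

We call the $a_i$ the inverse roots of the polynomial $\prod_i(1-a_iz)$. Let $\mathcal B_m$ be the set of pairs $(\varphi,\theta)$ of real polynomials of this form with degrees at most $m$ and inverse roots of modulus at most $1-1/m$. We denote such a pair by $b=\varphi/\theta$ and put $S_b(\omega)=|b(e^{\sqrt{-1}\omega})|^{-2}$. Note that $\langle\log S_b\rangle=0$. Every causal and invertible ARMA model belongs to some $\mathcal B_m$. Let $\Psi_m$ be the set of real polynomials of the same form with degree at most $m$ and inverse roots in the closed unit disk. Let $L$ be the lag operator.

A vector $u\in\R^n$ is an \emph{$m$-residual} of $y\in\R^n$ for $b\in\mathcal B_m$ if its entries are distinct and, for some $\psi\in\Psi_m$,
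\begin{equation}\label{eq:residual}
\psi(L)\{\theta(L)u_t-\varphi(L)y_t\}=0
\end{equation}
for all but at most $(m+1)k_n$ indices $t\in(2m,n]$. The factor $\psi$ absorbs trends and sinusoids, and the exceptional indices absorb outliers. An $m$-residual is also an $m'$-residual for every $m'\ge m$.

Let $R(u)=(R_1,\dots,R_n)$ be the ranks of $u$. Cut the word $(\lceil qR_t/n\rceil)_{t\le n}$ into $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$, discarding the rest. With $\hat H(u)$ denoting the Shannon entropy of the empirical distribution of these blocks, define
\[
\Lambda_n(u):=\log q-\hat H(u)/\ell\in[0,\log q].
\]

\begin{lemma}\label{lem:null}
Let $\varepsilon\in\R^n$ be exchangeable with almost surely distinct entries, and put $\tau_n=3n^{-1/2}\log(n+1)$. Then $\Prob(\Lambda_n(\varepsilon)\ge\lambda+\tau_n)\le e^{-n\lambda}$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
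The word is uniform on a largest type class of $\{1,\dots,q\}^n$. Its law is therefore at most $(n+1)^q$ times the uniform law. The quantity $\ell\Lambda_n$ is the relative entropy of the empirical block distribution with respect to the uniform one. For $x\le\log q$, the method of types gives
\[
\Prob(\Lambda_n\ge x)\le(n+1)^{q+q^\ell}e^{-(n-\ell)x}\le (n+1)^{q+q^\ell}q^\ell e^{-nx}\le e^{-n(x-\tau_n)}.\qedhere
\]
\end{proof}

\subsection{An uncertainty principle for ranks}

If a stationary Gaussian series has spectral density $S'$, then $J[S':S_b]$ is the mutual information between its residual for $b$ and the past of that residual. Our main theorem says that every real sequence has at least as much residual dependence as one Gaussian series, simultaneously for all filters.

\begin{theorem}[Every sequence dominates a Gaussian spectrum]\label{thm:uncertainty}
For every $m$, there is a sequence $\eta_n\to0$ with the following property. For every $y\in\R^n$, there exists $S'\in\mathcal S$ such that
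\begin{equation}\label{eq:domination}
J[S':S_b]\le\Lambda_n(u)+\eta_n
\end{equation}
for all $b\in\mathcal B_m$ and all $m$-residuals $u$ of $y$ for $b$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. For two filters, the theorem takes an entropic form.

\begin{corollary}[Entropic uncertainty principle]
Let $b,\tilde b\in\mathcal B_m$ and $\alpha\in(0,1)$. Then
\[
\sup\bigl\{\alpha H(R(U))+(1-\alpha)H(R(V))\bigr\}=\log n!-\frac{n(1-\alpha)}{2}D^\flat_\alpha[S_b:S_{\tilde b}]+o(n),
\]
where $H$ is the Shannon entropy and the supremum is over all random $(Y,U,V)$ such that $U$ and $V$ are $m$-residuals of $Y\in\R^n$ for $b$ and $\tilde b$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:null}, $e^{(n-1)(\Lambda_n-\tau_n)}$ has mean at most $n$ under uniform ranks. The variational formula for relative entropy gives
\[
\log n!-H(R(U))\ge(n-1)\{\E\Lambda_n(U)-\tau_n\}-\log n,
\]
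and likewise for $V$. The upper bound follows from \eqref{eq:domination} and \eqref{eq:variational}.

For the lower bound, let $Y$ be stationary Gaussian with the minimizer $S'$ in \eqref{eq:variational} as its spectral density, and take $U=b(L)Y$ and $V=\tilde b(L)Y$. By data processing, $\log n!-H(R(U))$ is at most the relative entropy of $U$ with respect to Gaussian white noise of the same variance. By Szeg\H{o}'s theorem, this equals $nJ[S':S_b]+o(n)$. The same argument applies to $V$.
\end{proof}

\section{Distribution-free spectral estimation}\label{sec:estimation}

For $b=\varphi/\theta\in\mathcal B_m$, let $\mathcal P_n(b,m)$ be the set of laws of $Y=X+\mu\in\R^n$ such that
\begin{itemize}
\item $\varphi(L)X_t=\theta(L)\varepsilon_t$ for $m<t\le n$, where $(\varepsilon_1,\dots,\varepsilon_n)$ is exchangeable with almost surely distinct entries;
\item for some $\psi\in\Psi_m$, we have $\psi(L)\mu_t=0$ for all but at most $k_n$ indices $t\in(m,n]$.
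\end{itemize}
The initial values of $X$, the contamination $\mu$, and $\psi$ may depend on $\varepsilon$ in any way. The first condition includes independent innovations from any continuous distribution. The second includes a sum of $s$ sinusoids and a polynomial of degree less than $m-2s$, with arbitrary frequencies and coefficients, together with $k_n/(m+1)$ outliers or breaks.

\subsection{A Gaussian deviation bound}

Enumerate the exponentials of cosine polynomials with rational coefficients. Call $m$ \emph{feasible} for $y$ if some $S'$ in this list satisfies \eqref{eq:domination}, with $1/m$ in place of $\eta_n$, for all $b\in\mathcal B_m$ and all $m$-residuals. Take the largest feasible $m\le n$, and let $\hat S_n$ be the first corresponding $S'$. If no $m$ is feasible, put $\hat S_n=1$. The set of $y$ for which a given $S'$ fails is a projection of a $\sigma$-compact set, so $\hat S_n$ is measurable. The estimator does not use the order of the model.

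\begin{theorem}[Uniform Gaussian deviation bound]\label{thm:deviation}
There are sequences $m_n\to\infty$ and $\delta_n\to0$ such that, for all large $n$, all $m\le m_n$, all $b\in\mathcal B_m$, and all $\lambda\ge0$,
\[
\sup_{P\in\mathcal P_n(b,m)}P\bigl(J[\hat S_n:S_b]\ge\lambda+\delta_n\bigr)\le e^{-n\lambda}.
\]
\end{theorem}

\begin{proof}
Let $m_n$ be the largest $m\le n$ that is feasible for every $y\in\R^n$. Theorem~\ref{thm:uncertainty} and the Lipschitz property of $J$ give $m_n\to\infty$. In the model, $\varepsilon$ is an $m$-residual of $Y$ for $b$, and hence a residual at the level used by the estimator. Therefore $J[\hat S_n:S_b]\le\Lambda_n(\varepsilon)+1/m_n$. Lemma~\ref{lem:null} gives the claim with $\delta_n=\tau_n+1/m_n$.
\end{proof}

\begin{remark}\rm(AR(1) model)~
Let $b(z)=1-\rho z$, and let $\hat\rho$ be the lag-one autocorrelation of $\hat S_n$. Subtracting the nonnegative number $J[\hat S_n:S_{1-\hat\rho z}]$ gives
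\[
J[\hat S_n:S_b]\ge\frac12\log\frac{1-2\rho\hat\rho+\rho^2}{1-\hat\rho^{\,2}}\ge\frac12\log\{1+(\hat\rho-\rho)^2\}.
\]
The middle term is the rate function of the Yule--Walker estimator for Gaussian data \citep{BGR97}. In particular, $P(|\hat\rho-\rho|\ge x)\le e^{n\delta_n}(1+x^2)^{-n/2}$ for all $P$ in Theorem~\ref{thm:deviation}.

The Yule--Walker estimator itself has no such bound. For Cauchy white noise, with probability of order $n^{-6}$, the first two observations lie in $[n^3,1.1n^3]$ and all others lie in $[-n,n]$. For large $n$, the sample autocorrelation then exceeds $0.4$.
\end{remark}

\begin{remark}\rm(Ties)~
Some condition on ties is necessary, since $\varepsilon=0$ produces $Y=0$ under every filter.
\end{remark}

\subsection{Optimality of the exponents}

The next theorem shows that $\hat S_n$ loses no exponent relative to any procedure designed for clean Gaussian data of unknown scale.

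\begin{theorem}[Gaussian exponents are attained uniformly]\label{thm:transfer}
Let $\mathcal B\subset\mathcal B_m$, let $\mathcal D$ be a finite set, and let $e:\mathcal B\times\mathcal D\to[0,\infty)$. Suppose that rules $d_n:\R^n\to\mathcal D$ satisfy
\[
\limsup_{n\to\infty}n^{-1}\log\Prob(d_n=a)\le-e(b,a)\qquad(a\in\mathcal D)
\]
for every zero-mean stationary Gaussian series with spectral density $cS_b$, where $b\in\mathcal B$ and $c>0$. Then there is a map $d^*:\mathcal S\to\mathcal D$ such that, for all large $n$, all $b\in\mathcal B$, and all $a\in\mathcal D$,
\[
\sup_{P\in\mathcal P_n(b,m)}P\bigl(d^*(\hat S_n)=a\bigr)\le e^{-n\{e(b,a)-\delta_n\}}.
\]
\end{theorem}

\begin{proof}
Let $P'_n$ and $P_n$ be the Gaussian laws with spectral densities $S'$ and $cS_b$. Choose $a=d^*(S')$ such that $P_n'(d_n=a)\ge1/|\mathcal D|$ for infinitely many $n$. Under $P_n'$, the variable $n^{-1}\log(\mathrm dP_n'/\mathrm dP_n)$ has variance $O(1/n)$, and its mean tends to $D_{\mathrm{IS}}[S':cS_b]/2$. Along those $n$, we thus have
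\[
P_n(d_n=a)\ge\exp\{-nD_{\mathrm{IS}}[S':cS_b]/2-o(n)\}.
\]
Minimizing over $c$ gives $e(b,d^*(S'))\le J[S':S_b]$ for all $b\in\mathcal B$. So $d^*(\hat S_n)=a$ implies $J[\hat S_n:S_b]\ge e(b,a)$, and Theorem~\ref{thm:deviation} applies.
\end{proof}

For laws with densities $p$ and $\tilde p$ with respect to a common measure, write $D_\alpha[P:\tilde P]=(\alpha-1)^{-1}\log\int p^\alpha\tilde p^{\,1-\alpha}$.

\begin{theorem}[The spectral R\'enyi divergence is the worst-case rate]\label{thm:renyi}
Let $b,\tilde b\in\mathcal B_m$. For every $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}\frac2n\inf_{P\in\mathcal P_n(b,m),\ \tilde P\in\mathcal P_n(\tilde b,m)}D_\alpha[P:\tilde P]=D^\flat_\alpha[S_b:S_{\tilde b}].
\]
The minimax error probability for testing $\mathcal P_n(b,m)$ against $\mathcal P_n(\tilde b,m)$ is $e^{-ne^*+o(n)}$, where $e^*=\sup_{0<\alpha<1}(1-\alpha)D^\flat_\alpha[S_b:S_{\tilde b}]/2$.
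\end{theorem}

\begin{proof}
Put $T=J[\hat S_n:S_b]$, $\tilde T=J[\hat S_n:S_{\tilde b}]$, and $e_\alpha=(1-\alpha)D_\alpha^\flat[S_b:S_{\tilde b}]/2$. By \eqref{eq:variational}, we have $\alpha T+(1-\alpha)\tilde T\ge e_\alpha$. By Theorem~\ref{thm:deviation}, $e^{(n-1)(T-\delta_n)}$ has $P$-mean at most $n$, and similarly for $\tilde T$ under $\tilde P$. H\"older's inequality gives
\[
\int p^\alpha\tilde p^{\,1-\alpha}\le n\,e^{-(n-1)(e_\alpha-\delta_n)}.
\]
Conversely, $(2/n)D_\alpha[P:\tilde P]\to D_\alpha[S_b:cS_{\tilde b}]$ for the Gaussian laws with these spectral densities \citep{Vajda89}. This proves the first claim.

The test that selects the smaller of $T$ and $\tilde T$ errs only if the statistic of the true filter is at least $e^*$. Its error probability is thus at most $e^{-n(e^*-\delta_n)}$. For $e>e^*$, the convex alternative gives $S'$ with $J[S':S_b]<e$ and $J[S':S_{\tilde b}]<e$. Under the Gaussian law of $S'$, any test makes one of its two decisions with probability at least $1/2$. By the change of measure in the preceding proof, its worst error probability is at least $e^{-ne}$ for large $n$.
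\end{proof}

\section{Discussions}\label{sec:discussions}

We close with three questions left open by this work.

The first is the size of the remainder. The proof of Theorem~\ref{thm:uncertainty} argues by contradiction, so it gives no rate for $\delta_n$ or $m_n$. The results concern exponentially small probabilities and do not imply $\sqrt n$-consistency of $\hat S_n$.

The second is computation. The constraints defining $\hat S_n$ are convex in $\log S'$, but checking them requires a search over filters and contaminations. We do not claim an efficient algorithm.

The third is the class of filters. The proof uses rationality to eliminate initial conditions and causality to condition on the past. Long-memory models, nonrational models, and multivariate series are not covered.

\appendix

\section{A Brascamp--Lieb inequality for rational filters}\label{app:BL}

We use the following theorem \citep{BL76,Ball89}; see also Theorem 2.1 and Proposition 3.3 of \citet{CC09}. If unit vectors $v_i\in\R^N$ and weights $w_i>0$ satisfy $\sum_iw_iv_iv_i^\top=\mathrm{Id}$, then all integrable $f_i\ge0$ satisfy
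\begin{equation}\label{eq:BL}
\int_{\R^N}\prod_if_i(v_i^\top x)^{w_i}\intd x\le\prod_i\Bigl(\int_\R f_i\Bigr)^{w_i}.
\end{equation}

For finitely many filters $b_j\in\mathcal B_m$ and probability weights $\pi_j$, put
\[
B=B(\pi,(b_j)):=\inf_{S'\in\mathcal S}\sum_j\pi_jJ[S':S_{b_j}].
\]
Let $T(c)$ be the $N\times N$ lower triangular Toeplitz matrix of a power series $c$.

\begin{lemma}\label{lem:BL}
Suppose that all $\pi_j>0$ and that $b_j(z)/b_1(z)=c_j(z^d)$ for an integer $d\ge1$. There is an integer $p_0$ with the following property for each fixed $M$. Let $f_{jt}\ge0$ have integrals at most one. For $t\le p_0$ and for $t>N-2p_0$, let $f_{jt}$ be bounded by $M$ and supported in an interval of length $2M$. Then, uniformly in these functions,
\[
\int_{\R^N}\prod_j\prod_{t=1}^Nf_{jt}\bigl((T(c_j)x)_t\bigr)^{\pi_j}\intd x\le e^{-NB+o(N)}.
\]
\end{lemma}

\begin{proof}
Write $c_j=\Phi_j/\Phi_1$, where the real polynomials $\Phi_j$ have no zero common to all of them and $\Phi_j(0)=1$. They have no zeros in the closed unit disk. Choose polynomials $\Theta_j$ with $\sum_j\Theta_j\Phi_j=1$, and let $p_0$ bound the degrees of all $\Phi_j$ and $\Theta_j$.

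Substitute $x=T(\Phi_1)x'$, which has Jacobian one. Then $T(c_j)x=T(\Phi_j)x'$ and $x'=\sum_jT(\Theta_j)T(c_j)x$. On the support of the integrand, each of the first $p_0$ and last $p_0$ coordinates of $x'$ therefore lies in a fixed interval of length $O(M)$.

Let $C_j$ be the circulant matrix of $\Phi_j$. Its rows $t>p_0$ agree with those of $T(\Phi_j)$, and its other rows involve only the boundary coordinates just mentioned. For $t\le p_0$, we may thus replace $f_{jt}$ by a uniform density evaluated at $(C_jx')_t$, at the cost of a factor independent of $N$. It remains to bound the integral with $C_j$ in place of $T(c_j)$.

For a real vector $v=(v_j)$, put $A=\sum_j\pi_je^{v_j}C_j^\top C_j$ and
\[
F_N(v)=\frac1{2N}\log\det A-\frac12\sum_j\pi_jv_j .
\]
This function is unchanged when a constant is added to all $v_j$, and it is at least $\frac12(\max_jv_j-\sum_j\pi_jv_j)-O(1)$. So it has a minimizer. At the minimizer, the circulant matrix $e^{v_j}C_jA^{-1}C_j^\top$ has trace $N$, and hence unit diagonal. The rows of the matrices $e^{v_j/2}C_jA^{-1/2}$, with weights $\pi_j$, then satisfy the hypothesis of \eqref{eq:BL}. After a change of variables, the circulant integral is at most $e^{-NF_N(v)}$.

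The functions $\log\sum_j\pi_je^{v_j}|\Phi_j|^2$ on the unit circle are equicontinuous in the frequency, uniformly in $v$. Since $\langle\log|\Phi_1|\rangle=\langle\log|b_1|\rangle=0$, Riemann sums give
\[
F_N(v)=\frac12\Bigl\langle\log\sum_j\pi_je^{v_j}|b_j|^2\Bigr\rangle-\frac12\sum_j\pi_jv_j+o(1)
\]
uniformly in $v$. For $S'=(\sum_j\pi_je^{v_j}|b_j|^2)^{-1}$, the main term equals $\frac12\sum_j\pi_jD_{\mathrm{IS}}[S':e^{-v_j}S_{b_j}]$, which is at least $B$.
\end{proof}

\section{Proof of Theorem \ref{thm:uncertainty}}\label{app:main}

We pass from a sequence of counterexamples to a stationary limit. No normalization makes arbitrary residuals tight, so the limit takes hyperreal values. Steps 3--5 recover scales and densities from the ranks, and Step 6 applies Lemma~\ref{lem:BL}.

\medskip
\noindent\textbf{Step 1: Reduction to finitely many filters.}
Suppose that the theorem fails. Then there is $\eta_0>0$ such that, for infinitely many $n$, some $y\in\R^n$ admits no $S'$ satisfying \eqref{eq:domination} with error $2\eta_0$.

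Cover $\mathcal B_m$ by finitely many sets on each of which $\log S_b$ varies by at most $\eta_0$ in supremum norm. Discard the sets that have no residual. In each remaining set, choose a filter $b_j$ and a residual $u^j$ with the smallest value of $\Lambda_n$. No $S'$ can satisfy $J[S':S_{b_j}]<\Lambda_n(u^j)+\eta_0$ for all $j$. By the convex alternative, some probability weights satisfy $\sum_j\pi_j\Lambda_n(u^j)+\eta_0\le B(\pi,(b_j))$.

Pass to a subsequence along which the index set is fixed and the weights, the filters, and the values $\Lambda_n(u^j)$ converge. Call the limits $\pi_j$, $b_j^\circ$, and $I_j\in[0,\infty]$, and drop the indices with $\pi_j=0$. As an infimum of continuous functions, $B$ is upper semicontinuous. Hence
\begin{equation}\label{eq:contra}
\sum_j\pi_jI_j+\eta_0\le B:=B(\pi,(b^\circ_j)).
\end{equation}
In particular, all $I_j$ are finite. If several $b_j^\circ$ are the same rational function, keep the one with the smallest $I_j$ and add the weights. At least two indices remain, since otherwise $B=0$.

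\medskip
\noindent\textbf{Step 2: The limit process.}
Take ultraproducts along a nonprincipal ultrafilter on the subsequence. Let ${}^*\R$ be the resulting ordered field, and let $\st x$ be the real number infinitely close to a finite $x\in{}^*\R$. Times, lags, and the constants $C,K,M,N,\eta,\rho$ below are ordinary numbers. We write $x\lesssim x'$ if $|x|\le C|x'|$ for some real $C$.

The ultraproduct of the uniform distributions on $\mathbb Z/n\mathbb Z$ extends to a countably additive probability $\Prob$, for which every event differs by a null set from an internal set, that is, an ultraproduct of sets \citep{Loeb75}. The cyclic shift preserves $\Prob$. Reading the residuals from a random origin therefore gives jointly stationary ${}^*\R$-valued processes $(U^j_t)_{t\in\mathbb Z}$. From now on, the $b_j$ have finite hyperreal coefficients, with standard parts $b_j^\circ$.

For $U=U^j$, let $\nu_U$ be the law of $U_0$, and define the rank $\xi_t=\xi_t^j=\nu_U((-\infty,U_t])$. Since there are no ties, $\xi_t$ is uniform on $(0,1)$. For real $a\in(0,1)$, let $Q_U(a)\in{}^*\R$ be the $\lceil an\rceil$-th order statistic, so that $\nu_U((-\infty,Q_U(a)])=a$. The event that $U_t$ lies in a given interval agrees almost surely with the event that $\xi_t$ lies in a real interval.

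For each fixed power of two $q'$, the entropy rate $h$ of $(\lceil q'\xi_t\rceil)_t$ satisfies
\begin{equation}\label{eq:rate}
\log q'-h\le I_j .
\end{equation}
To see this, coarsen the blocks from $q_n$ to $q'$ symbols, which decreases their relative entropy with respect to the uniform law. Split a block into windows of length $N$ and average over the $N$ offsets. By subadditivity and concavity, the block entropy is at most $\ell/N$ times the entropy of the average window law, plus $2N\log q'$. Letting $n\to\infty$ and then $N\to\infty$ gives \eqref{eq:rate}.

Letting $q'\to\infty$ yields two consequences. First,
\begin{equation}\label{eq:window}
\mathrm{KL}\bigl(\text{law of }(\xi_1,\dots,\xi_N)\,\big\|\,\text{Lebesgue}\bigr)\le NI_j,
\end{equation}
so finite windows of ranks are absolutely continuous. Second, for every jointly stationary discrete process $(s_t)$, the mutual information satisfies
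\begin{equation}\label{eq:side}
\mathrm I\bigl(\xi_0;(\xi_t,s_t)_{t<0}\bigr)\le I_j+H(s_0).
\end{equation}
Indeed, $h$ is at most the entropy rate of $(\lceil q'\xi_t\rceil,s_t)_t$. That rate is at most $H(s_0)$ plus the conditional entropy of $\lceil q'\xi_0\rceil$ given the joint past.

Now consider an ordered pair $U=U^i$, $V=U^j$, with ranks $\xi$ and $\zeta$. Eliminating $y$ from \eqref{eq:residual} gives, almost surely,
\[
\Phi(L)V_t=\Phi'(L)U_t,\qquad \Phi=\psi_i\psi_j\varphi_i\theta_j,\qquad \Phi'=\psi_i\psi_j\varphi_j\theta_i,
\]
because the exceptional times have density zero. Both degrees are at most $p:=4m$. Write $c=\Phi'/\Phi=b_j/b_i=\sum_{k\ge0}c_kz^k$, where $c_0=1$.

Let $d$ be the greatest common divisor of all $k\ge1$ such that $\st c_k\ne0$ for some pair. Such $k$ exist because the $b_j^\circ$ are distinct. For each pair, put $\gamma_k=\max\{|c_{k'}|:k'\equiv k\bmod d\}$. This maximum exists, and
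\begin{equation}\label{eq:decay}
\gamma_k\lesssim1,\qquad |c_k|\le C\varrho^k\gamma_k
\end{equation}
for real constants $C$ and $\varrho<1$. To check this, multiply $c$ by $\prod_a(1-a^dz^d)$, where $a$ runs over the inverse roots of $\varphi_i\theta_j$. The result is a polynomial of degree at most $2md$. So along each residue class, the $c_k$ obey a uniformly stable recursion after boundedly many terms.

Similarly, put $\beta(z)=\prod_a(1-a^dz)$, where $a$ runs over all inverse roots of $\Phi$. Then $\beta(z^d)$ is a multiple of $\Phi(z)$. With $\sum_k\lambda_kz^k=\beta(z^d)c(z)$, we obtain
\begin{equation}\label{eq:recursion}
\beta(L^d)V_t=\sum_{k=0}^{pd}\lambda_kU_{t-k},\qquad\lambda_0=1,\qquad\lambda_k\lesssim\gamma_k .
\end{equation}
If $d\nmid k$, then $\lambda_k$ is infinitesimal.

\medskip
\noindent\textbf{Step 3: Concentration at a given scale persists in time.}
Let $r>0$ be hyperreal. Call $x$ \emph{$r$-heavy} for $U$ if $\nu_U([x-Cr,x+Cr])>0$ for some real $C$. The classes $\{x':x'-x\lesssim r\}$ are disjoint, so only countably many have positive mass. For each $K$, the set of $r$-heavy points is therefore a countable union of intervals of length $r/K$. This has the following consequence.
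\begin{itemize}
\item[($*$)] Almost surely on the event that $U_t$ is $r$-heavy, $U_t$ is within $r/K$ of $Q_U(\xi_t)$, and within $r/K$ of a countably valued function of $\xi_t$.
\end{itemize}

We claim that, if $0<\gamma_k\lesssim c_k$, then almost surely
\begin{equation}\label{eq:heavy}
V_t\text{ is $r$-heavy}\quad\Longrightarrow\quad U_{t-k}\text{ is $(r/\gamma_k)$-heavy}.
\end{equation}
Suppose not. By Poincar\'e recurrence, for any $N>k$ there are times $k<t_0<\dots<t_p$, congruent modulo $d$ and at least $N$ apart, at all of which \eqref{eq:heavy} fails on one event of positive probability.

The sequence $V_t-\sum_{s=1}^tc_{t-s}U_s$, $t\ge1$, is annihilated by $\Phi(L)$ for $t>p$. It thus lies in a fixed space of dimension $p$ over ${}^*\R$. Hence there are fixed coefficients $w_l$, with $\max_l|w_l|=1$, such that
\[
\sum_{l=0}^pw_lV_{t_l}=\sum_{s=1}^{t_p}e_sU_s,\qquad e_s=\sum_{l:\,t_l\ge s}w_lc_{t_l-s}.
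\]
Choose $l$ with $|w_l|=1$, and put $s^*=t_l-k$. For large $N$, \eqref{eq:decay} gives $|e_{s^*}|\ge|c_k|/2$. The $V_{t_l}$ are $r$-heavy on our event. So on a smaller event of positive probability, $\sum_se_sU_s$ lies in one fixed interval of length $r$, while $U_{s^*}$ is not $(r/\gamma_k)$-heavy.

Reverse the order of the coordinates with $e_s<0$. No two points of this event can then have rank vectors that are strictly ordered in every coordinate. Otherwise their values of $U_{s^*}$ would differ by at most $r/|e_{s^*}|$ and enclose positive mass, which would make $U_{s^*}$ heavy. The closure of the set of these rank vectors therefore meets each line parallel to $(1,\dots,1)$ at most once. It is Lebesgue null, contrary to \eqref{eq:window}. This proves \eqref{eq:heavy}.

Taking $k=0$ for both orders of a pair shows that the event
\[
A_t(r):=\{U^j_t\text{ is $r$-heavy}\}
\]
does not depend on $j$, up to null sets. If $\st c_k\ne0$, then $A_t(r)\subset A_{t-k}(r)$, and stationarity forces equality. Thus $A_t(r)$ has period $d$. Applying \eqref{eq:heavy} to a maximizing $k$ in each residue class and using this periodicity, we see that \eqref{eq:heavy} holds for every $k$ with $\gamma_k>0$.

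The $\sigma$-field generated by the events $A_0(r)$, $r>0$, is purely atomic. Indeed, each of its events equals both $\{\xi_0\in Z\}$ and $\{\xi_d\in Z\}$ for one Borel set $Z$. Splitting a nonatomic part into $M$ equal pieces would place a fixed positive mass of $(\xi_0,\xi_d)$ on a set of area at most $1/M$. For large $M$, this contradicts \eqref{eq:window}.

For each atom $E$, each process $V$, and each $\eta\in(0,1)$, there is $r=r(E,\eta)$ such that
\begin{equation}\label{eq:regular}
E\subset A_0(r),\qquad\Prob\bigl(E\cap\{\nu_V([V_0-r,V_0+r])>\eta\}\bigr)\le\eta .
\end{equation}
To find it, take $E$ internal. Consider the smallest radius around $V_0$ that contains at least $\eta n$ entries of the residual, and let $2r$ be its lower $\eta$-quantile on $E$. The second assertion follows at once. The event $E\cap A_0(r)$ has positive probability, which gives the first assertion because $E$ is an atom.

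\medskip
\noindent\textbf{Step 4: The other residuals give no extra information about the future.}
Let $\mathcal G_t$ be generated by all $\xi^j_s$ with $s\le t$ and all $j$. We show that
\begin{equation}\label{eq:past}
\mathrm I(\xi^i_0;\mathcal G_{-1})\le I_i .
\end{equation}
By \eqref{eq:side}, it suffices to construct $(s_t)$, with $H(s_0)$ arbitrarily small, such that every $\zeta_0=\xi_0^j$ is almost surely a function of $(\xi^i_t,s_t)_{t\le0}$.

Fix $j$, an atom $E$, and integers $M\ge2$ and $N$, and take $r=r(E,1/M)$. Cover the $r$-heavy points for $V$ by a sequence of intervals of length $r$. Divide each of the first $M'$ intervals into $N^{p+1}$ equal cells. Here $M'$ is so large that $V_0$ is heavy but outside these intervals with probability at most $1/(pM)$.

Enlarge the probability space by an independent uniform phase modulo $N$. At each time $t$ having this phase, record a marker and the cells of $V_t,\dots,V_{t-pd+1}$, using a special symbol for a value outside all cells. Record a blank at the other times. The entropy of one symbol of this stationary record is $O(N^{-1}\log N)$ as $N\to\infty$.

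Start from the last record at or before time zero, and run \eqref{eq:recursion} along the multiples of $d$. On $E$, the $p$ initial values are $r$-heavy by periodicity. They are therefore known within $r/N^{p+1}$, except with probability $1/M$. By \eqref{eq:heavy} and ($*$), each right-hand side of \eqref{eq:recursion} is known to the same accuracy from $(\xi^i_t)_{t\le0}$.

The inverse roots of $\beta$ lie in the closed unit disk, so the first $N$ coefficients of $1/\beta$ have absolute sum $O(N^p)$. For large $N$, we thus obtain a countably valued guess within $r$ of $V_0$. By \eqref{eq:regular}, the rank of the guess is within $1/M$ of $\zeta_0$ on $E$, except with probability $2/M$.

There are countably many triples $(j,E,M)$. Choose their values of $N$ so that the entropies have an arbitrarily small sum, and let $s_t$ collect all the records. Each $E$ is determined by $\xi_0^i$. Hence $\zeta_0 1_E$ is a limit in probability of functions of $(\xi^i_t,s_t)_{t\le0}$, and \eqref{eq:past} follows.

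\medskip
\noindent\textbf{Step 5: The marginals are absolutely continuous at their own scales.}
Put $\Delta_U^\pm(a,\rho)=|Q_U(a\pm\rho)-Q_U(a)|$. For two functions of $\rho$, write $\Delta\preceq\Delta'$ if $\Delta(\rho)\le C\Delta'(C\rho)$ for some real $C\ge1$ and all small real $\rho>0$. This relation is transitive.

\smallskip
\emph{(a) Comparison of increments.}
Let $\st c_k\ne0$. We claim that, almost surely,
\begin{equation}\label{eq:compare}
\Delta_U^\pm(\xi_{-k},\cdot)\preceq\Delta_V^{\pm}(\zeta_0,\cdot),
\end{equation}
where the signs on the right are exchanged if $c_k<0$. We treat $c_k>0$ and the sign $+$; the other cases follow by reflection.

Multiply \eqref{eq:recursion} by the Taylor polynomial of degree $k$ of $1/\beta(z^d)$. This gives $V_0=c_kU_{-k}+W$, where $W$ is a finite linear combination of two kinds of terms. The terms $V_{-t}$ have $t>k$, $d\mid t$, and finite coefficients. The terms $U_{-t}$ have $t\ge0$, $t\ne k$, and coefficients $\lesssim\gamma_t$. Let $\mathcal Y$ be generated by $\mathcal G_{-k-1}$ and $(\xi_t)_{-k<t\le0}$. By \eqref{eq:past} and the chain rule, the law of $\xi_{-k}$ given $\mathcal Y$ is absolutely continuous.

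Fix $E$ and $\eta$, and take $r=r(E,\eta)$. By \eqref{eq:heavy} and ($*$), there is a countably valued $\mathcal Y$-measurable $\hat W$ such that, on $E$,
\[
|c_kQ_U(\xi_{-k})+\hat W-V_0|\le r/2,\qquad|Q_V(\zeta_0)-V_0|\le r/2 .
\]
The function $F(a)=\nu_V((-\infty,c_kQ_U(a)+\hat W])$ is nondecreasing with values in $[0,1]$. By the rising sun lemma, outside a set of $a$ of measure at most $1/K$, we have $F(a+\rho)-F(a)\le K\rho$ for all $\rho>0$. By absolute continuity, this holds at $a=\xi_{-k}$ except with probability at most $\epsilon(K)$. Here $\epsilon(K)\to0$ as $K\to\infty$, and $\epsilon(K)$ does not depend on $\eta$.

Outside the exceptional event in \eqref{eq:regular}, we also have $|F(\xi_{-k})-\zeta_0|\le\eta$, and $Q_V(\zeta_0+\rho)>V_0+r$ for $\rho>\eta$. Consequently, for all $\rho>\eta$ for which the terms are defined,
\[
c_kQ_U(\xi_{-k}+\rho)+\hat W<Q_V(\zeta_0+(K+2)\rho),\qquad r\le2\Delta_V^+(\zeta_0,\rho).
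\]
Combining these bounds gives
\[
c_k\Delta_U^+(\xi_{-k},\rho)\le\Delta_V^+(\zeta_0,(K+2)\rho)+r\le3\Delta_V^+(\zeta_0,(K+2)\rho).
\]
Letting $\eta\to0$ and then $K\to\infty$ proves \eqref{eq:compare}.

\smallskip
\emph{(b) Almost every point has many equivalent points.}
Given $U$, choose another process $V$ and $k\ge1$ with $\st c_k\ne0$. Combine \eqref{eq:compare} with the same statement for the reversed pair and lag zero. Doing this twice restores the sign and gives
\[
\xi_t\preceq\xi_{t+2k}\quad\text{almost surely},
\]
where $a\preceq a'$ means $\Delta^+_U(a,\cdot)\preceq\Delta^+_U(a',\cdot)$. This relation is Lebesgue measurable. Indeed, after enlarging $C$ it suffices to compare increments with rational right endpoints, and each such comparison is monotone in $a$ and in $a'$.

Call $a$ and $a'$ equivalent if $a\preceq a'\preceq a$. Suppose that the set $Z_0$ of points whose equivalence class is null has measure $2z>0$. With probability at least $z$, at least $M'=\lceil zM\rceil$ of the ranks $\xi_{2k},\xi_{4k},\dots,\xi_{2kM}$ lie in $Z_0$. These ranks form a chain in time order.

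Under Lebesgue measure on $(0,1)^M$, the existence of such a chain has probability at most $2^M/M'!$. This is because independent points of $Z_0$ are almost surely inequivalent, so at most one of their orderings is a chain. By data processing and \eqref{eq:window},
\[
z\log(M'!/2^M)\le2kMI_i+\log2,
\]
which is false for large $M$. Thus almost every point lies in a class of positive measure.

There are countably many such classes. Up to a null set, each is a countable union of compact sets $Z$ on which the comparison is uniform. That is, for constants $C\ge1$ and $\rho_0>0$ depending on $Z$,
\begin{equation}\label{eq:uniform}
\Delta_U^+(a,\rho)\le C\Delta_U^+(a',C\rho)\qquad(a,a'\in Z,\ 0<\rho\le\rho_0).
\end{equation}

\smallskip
\emph{(c) Uniform comparison forces a positive derivative.}
Let $a$ be a density point of $Z$. Choose $\rho_1\le\rho_0$ such that $[a,a+\rho]\setminus Z$ has measure at most $\rho/(4C^2)$ for all $\rho\le\rho_1$. Put
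\[
\sigma=\Delta_U^+(a,\rho_1),\qquad G(\rho)=\st\{\Delta_U^+(a,\rho)/\sigma\}\quad(0\le\rho\le\rho_1).
\]
Then $G$ is a real nondecreasing function with $G(\rho_1)=1$. For small $\tau>0$, let $\Gamma$ be the supremum of $G(\rho)/\rho$ over $2C\tau\le\rho\le\rho_1$.

For $\rho$ in this range, walk from $a$ to $a+\rho$. Each step goes to the first point of $Z$ at distance at least $\tau$, or to $a+\rho$ if that comes first. There are at most $2\rho/\tau$ steps. By \eqref{eq:uniform}, a step of length at most $2\tau$ increases $G$ by at most $CG(2C\tau)$.

A step of length $l>2\tau$ lies outside $Z$ for more than half of its length. These long steps thus have total length at most $\rho/(2C^2)$, and each increases $G$ by at most $CG(Cl)\le C^2\Gamma l$. Summing over the steps gives
\[
G(\rho)/\rho\le2CG(2C\tau)/\tau+\Gamma/2 .
\]
Therefore $1/\rho_1\le\Gamma\le4CG(2C\tau)/\tau$, and so $\liminf_{\rho\to0}G(\rho)/\rho>0$.

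By \eqref{eq:uniform} again, $G'(a'-a)>0$ for almost every $a'\in Z\cap(a,a+\rho_1)$. Almost surely on the event that $\xi_0$ lies in this set,
\[
\st\{(U_0-Q_U(a))/\sigma\}=G(\xi_0-a).
\]
This variable has an absolutely continuous law on the event, because $G'>0$ there. For the same reason, $U_0$ is $r$-heavy exactly when $\sigma\lesssim r$. Countably many events of this kind exhaust the probability space.

\medskip
\noindent\textbf{Step 6: Conclusion.}
Step 5 provides countably many scales. Identify two of them when each is $\lesssim$ the other, and fix one representative of each class. Let $\sigma_t$ be the scale of $U_t^j$. By Step 3, it does not depend on $j$ and has period $d$. Moreover, \eqref{eq:heavy} gives $\lambda_k\sigma_{t-k}\lesssim\sigma_t$.

For each $j$ and each scale $\sigma$, choose a center in each class $\{x':x'-x\lesssim\sigma\}$ of $\sigma$-heavy points. Let $a_t^j$ be the center for $U^j_t$ at the scale $\sigma_t$, and put
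\[
\kappa_t^j=(\sigma_t,a_t^j),\qquad x_t^j=\st\{(U_t^j-a_t^j)/\sigma_t\}.
\]
The label $\kappa_t^j$ takes countably many values. By Step 5, the pair $(\kappa_t^j,x_t^j)$ and the rank $\xi_t^j$ determine each other almost surely. The pair has a density $p_j(\kappa)f_j(x\mid\kappa)$ with respect to the product of counting measure and Lebesgue measure.

Apply \eqref{eq:recursion} to $U=U^1$ and $V=U^j$, divide by $\sigma_t$, and take standard parts after subtracting the centers. All rescaled coefficients are finite, and $\lambda_0=1$. This gives two facts.
\begin{enumerate}
\item Given $\mathcal G_{t-1}$, the label $\kappa_t^j$ is an injective function of $\kappa_t^1$. Given also the label, $x_t^j$ is a translate of $x_t^1$.
\item Fix $\mathcal G_0$ and the labels at times $1,\dots,Nd$. On each residue class modulo $d$, the vector $x^j$ equals $T(c_j^\circ)x^1$ plus a translation, where $c_j^\circ(z^d)=b_j^\circ(z)/b_1^\circ(z)$. The translation depends only on the values of $x^1$ in residue classes of strictly larger scale.
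\end{enumerate}
For the last assertion, recall that $\lambda_k$ is infinitesimal when $d\nmid k$. In that case, $\st(\lambda_k\sigma_{t-k}/\sigma_t)$ vanishes unless $\sigma_{t-k}/\sigma_t$ is infinite.

Let $g_t$ be the conditional density of $(\kappa_t^1,x_t^1)$ given $\mathcal G_{t-1}$, evaluated at the sample point. By the first fact, $g_t$ is also the value of the conditional density of $(\kappa_t^j,x_t^j)$ for every $j$. So the stationary sequence
\[
\Xi_t=\sum_j\pi_j\log\frac{g_t}{p_j(\kappa_t^j)f_j(x_t^j\mid\kappa_t^j)}
\]
is integrable, and \eqref{eq:past} gives
\begin{equation}\label{eq:mean}
\E\Xi_0=\sum_j\pi_j\,\mathrm I(\xi_0^j;\mathcal G_{-1})\le\sum_j\pi_jI_j .
\end{equation}

Take $p_0$ from Lemma~\ref{lem:BL} for the filters $b_j^\circ$. Let $\mathcal E_{N,M}$ be the event that $|x_t^j|\le M$ and $f_j(x_t^j\mid\kappa_t^j)\le M$ for all $j$ at the first $p_0d$ and last $2p_0d$ times in $\{1,\dots,Nd\}$. By stationarity, its probability tends to one as $M\to\infty$, uniformly in $N$.

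The product $\prod_{t=1}^{Nd}g_t$ is the conditional density of $(\kappa_t^1,x_t^1)_{1\le t\le Nd}$ given $\mathcal G_0$. Hence
\begin{align*}
&\E\Bigl[1_{\mathcal E_{N,M}}\exp\Bigl(-\sum_{t=1}^{Nd}\Xi_t\Bigr)\Bigm|\mathcal G_0\Bigr]\\
&\qquad\le\sum_{\kappa^1}\prod_{j,t}p_j(\kappa_t^j)^{\pi_j}\int1_{\mathcal E_{N,M}}\prod_{j,t}f_j(x_t^j\mid\kappa_t^j)^{\pi_j}\intd x^1,
\end{align*}
where the sum is over label sequences of positive conditional probability.

Integrate over the residue classes in order of increasing scale. By the second fact, the variables being integrated do not occur in the factors of the remaining classes. Lemma~\ref{lem:BL} holds uniformly over translations, so each of the $d$ integrations contributes at most $e^{-NB+o(N)}$. The remaining sum over labels is at most one by H\"older's inequality, since each map $\kappa^1\mapsto\kappa^j$ is injective. The displayed expectation is therefore at most $e^{-NdB+o(N)}$.

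Apply Markov's inequality, and let $N\to\infty$ and then $M\to\infty$. We obtain
\[
\Prob\Bigl(\frac1{Nd}\sum_{t=1}^{Nd}\Xi_t\le B-\frac{\eta_0}2\Bigr)\to0 .
\]
By the ergodic theorem, these averages converge in $L^1$ to a variable with mean $\E\Xi_0$. Thus $\E\Xi_0\ge B-\eta_0/2$. Together with \eqref{eq:mean}, this contradicts \eqref{eq:contra} and completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Bahadur and Savage(1956)]{BS56}
Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem[Ball(1989)]{Ball89}
Ball, K. (1989). Volumes of sections of cubes and related problems. \emph{Lecture Notes in Math.} 1376, 251--260.

\bibitem[Bercu et al.(1997)]{BGR97}
Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71, 75--90.

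\bibitem[Brascamp and Lieb(1976)]{BL76}
Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20, 151--173.

\bibitem[Carlen and Cordero-Erausquin(2009)]{CC09}
Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 373--405. Numbering as in arXiv:0710.0870.

\bibitem[Catoni(2012)]{Catoni12}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.

\bibitem[Chernoff and Savage(1958)]{CS58}
Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem[Donoho(1981)]{Donoho81}
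Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.

\bibitem[Donsker and Varadhan(1985)]{DV85}
Donsker, M. D. and Varadhan, S. R. S. (1985). Large deviations for stationary Gaussian processes. \emph{Comm. Math. Phys.} 97, 187--210.

\bibitem[Fan et al.(1957)]{FGH57}
Fan, K., Glicksberg, I. and Hoffman, A. J. (1957). Systems of inequalities involving convex functions. \emph{Proc. Amer. Math. Soc.} 8, 617--622.

\bibitem[Gillberg and Gustafsson(2026)]{GG26}
Gillberg, J. and Gustafsson, F. (2026). Minimax-optimal robust identification of continuous-time systems: handling narrow-band disturbances in the frequency domain. arXiv:2609.23835.

\bibitem[Hallin(1994)]{Hallin94}
Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. \emph{J. Time Ser. Anal.} 15, 607--611.

\bibitem[Hallin et al.(1985)]{HIP85}
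Hallin, M., Ingenbleek, J.-F. and Puri, M. L. (1985). Linear serial rank tests for randomness against ARMA alternatives. \emph{Ann. Statist.} 13, 1156--1181.

\bibitem[Hallin and Jure\v{c}kov\'a(1999)]{HJ99}
Hallin, M. and Jure\v{c}kov\'a, J. (1999). Optimal tests for autoregressive models based on autoregression rank scores. \emph{Ann. Statist.} 27, 1385--1414.

\bibitem[Hochman(2014)]{Hochman14}
Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180, 773--822.

\bibitem[Hoeffding(1965)]{Hoeffding65}
Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.

\bibitem[Kakizawa et al.(1998)]{KST98}
Kakizawa, Y., Shumway, R. H. and Taniguchi, M. (1998). Discrimination and clustering for multivariate time series. \emph{J. Amer. Statist. Assoc.} 93, 328--340.

\bibitem[Loeb(1975)]{Loeb75}
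Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. \emph{Trans. Amer. Math. Soc.} 211, 113--122.

\bibitem[Mattila(1979)]{Mattila79}
Mattila, P. (1979). Densities of measures on the real line. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.} 4, 53--61.

\bibitem[Ryabko and Astola(2006)]{RA06}
Ryabko, B. and Astola, J. (2006). Universal codes as a basis for time series testing. \emph{Stat. Methodol.} 3, 375--397.

\bibitem[Takabatake and Yano(2023)]{TY23}
Takabatake, T. and Yano, K. (2023). On robustness of spectral R\'enyi divergence. arXiv:2310.06902.

\bibitem[Tao(2010)]{Tao10}
Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy. \emph{Combin. Probab. Comput.} 19, 603--639.

\bibitem[Vajda(1989)]{Vajda89}
Vajda, I. (1989). \emph{Theory of Statistical Inference and Information}. Kluwer, Dordrecht.

\bibitem[Wang(2026)]{Wang26}
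Wang, H. (2026). Sharp high-entropy bounds for sums of independent discrete random variables. arXiv:2609.21459.

\end{thebibliography}

\end{document}
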